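\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}{\mathbb{P}_0}
\newcommand{\EE}{\mathrm{E}_0}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mbar}{\overline{\mathcal{M}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\ent}{\mathrm{ent}}

\title{The posterior limit in Bayesian density regression for discrete
outcomes, with or without a correct model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\emph{Abstract}\end{center}
We find the large-sample limit of the posterior in the Dirichlet process
mixture model for discrete outcomes of \citet{Pap}, without assuming that the
model is correct. Consider any kernel, base measure and fixed concentration
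parameter, and independent draws from any density under which the posterior
is defined. We show that the posterior converges, in a weighted weak topology,
to the reverse information projection of that density on the set of mixtures.
No Kullback--Leibler divergence has to be finite. For Papageorgiou's kernels,
with offsets and discrete covariates allowed, convergence also holds in a
weighted $L^1$ distance: always if there is one continuous covariate, and
under a tail condition if there are several. A necessary and sufficient
condition for weak consistency follows. In an example with under-dispersed
counts we compute the limit, and find that its conditional odds are wrong at
every covariate value.

\section{Introduction}

We study what a Bayesian density regression learns about a discrete response
$y$ when the model may be wrong. Following \citet{MEW}, the conditional
probability mass function (pmf) of $y$ given covariates $x$ is derived from a
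model for the joint density,
\begin{align*}
f_P(y,x)=\int k_\theta(y,x)\,dP(\theta),
\end{align*}
in which the mixing distribution $P$ has a Dirichlet process (DP) prior
\citep{Fer}.

\citet{Pap} builds the kernel $k_\theta$ by thresholding a latent Gaussian
vector. The cut-points are chosen to give the response a Poisson, negative
binomial or other parametric margin, and offsets enter through them. His main
theoretical result treats one discrete variable and continuous covariates. It
gives weak consistency under five conditions, $C_1$--$C_5$: the true density
$f_0$ is compactly supported, has finite entropy, and is a mixture of the
parametric pmfs whose mixing density is continuous, bounded, locally bounded
below and decreasing in the tails. The mixture representation is a real
restriction. Poisson and negative binomial mixtures cannot be under-dispersed
\citep{CD11}, and the mechanism in Papageorgiou's own simulation study lies
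outside the models fitted to it.

Most of the related theory also assumes that the model can approximate $f_0$.
Conditions for Kullback--Leibler (KL) support were given by \citet{WG}. Strong
consistency of Gaussian mixtures on their KL support was studied by
\citet{CDB} and, recently, by \citet{BW}. For mixed-scale data and fixed
cut-points, \citet{CD15} and \citet{NP} obtained contraction rates.

The closest work for a wrong model is that of \citet{KV} and \citet{RSM}; see
also \citet{DBW}. These authors start from a density $f^*$ that minimises the
KL divergence from $f_0$, and they assume that the prior $\Pi$ satisfies
\begin{align}
\Pi\{f:\EE\log(f^*/f)<\epsilon\}>0\quad\text{for all }\epsilon>0,
\label{klmass}
\end{align}
where $\EE$ is expectation under $f_0$. For convex models \citet{RSM} deduce
weighted weak convergence to $f^*$. Strong convergence needs a further
compactness, entropy or summability condition. In the mixture applications of
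\citet{KV} and \citet{GHN} the parameter space is compact.

Here we show that a DP mixture needs neither a minimiser nor (\ref{klmass}).
Theorem~\ref{weak} identifies the weighted weak limit of the posterior for
every kernel and every $f_0$ under which the posterior is defined. The limit is
the reverse information projection in the general sense of \citet{LRR}.
Theorem~\ref{strong} gives weighted $L^1$ convergence for the cut-point kernels
on their full, non-compact parameter space. It needs no further assumption
when there is one continuous covariate, and a tail condition otherwise. In
Papageorgiou's setting it follows that the mixture representation alone
implies weak consistency. For bounded covariates that representation, taken up
to closure, is also necessary.

The main step is to set aside a small fraction of the observations and to
regard the posterior given them as the prior for the rest. Their marginal
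likelihood may be arbitrarily small, but it cancels from Bayes' formula.

Section~\ref{model} describes the model, Section~\ref{conv} states the results
and Section~\ref{illus} computes the limit in two examples. A short discussion
follows, and the proofs are in three appendices.

\section{Methodology}\label{model}

\subsection{Model specification}

An observation is $Z=(H,Y,X)$. Here $H>0$ is an offset or a number of trials,
and $X\in\R^p$, $p\ge1$, holds the continuous covariates. The vector
$Y=(Y_1,\ldots,Y_d)$ has non-negative integer entries: $Y_1$ is the response
and the others are discrete covariates. The observations $Z_1,Z_2,\ldots$ are
independent with law $\PP$.

Let $\nu$ be the law of $H$, a point mass if there is no offset. Let $\lambda$
be the product of $\nu$, counting measure and Lebesgue measure. We assume that
$\PP$ has a density $f_0$ with respect to $\lambda$, and integrals are with
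respect to $\lambda$ unless indicated. The densities below are conditional on
$H$, so the posterior does not involve $\nu$.

Let $(W,X)$ be Gaussian with mean $(0,\mu)$ and positive definite covariance
$\Sigma^*$, where $W\in\R^d$ has unit variances. Write $\Sigma$ for the
covariance of $X$. The \emph{cut-point kernel} $k_\theta$ is the density of $Z$
when, with $H$ independent of $(W,X)$,
\begin{align}
Y_j=y_j\quad\text{if and only if}\quad
F_j(y_j-1;H,\xi_j)<\Phi(W_j)\le F_j(y_j;H,\xi_j).\label{cut}
\end{align}
Here $\Phi$ is the standard normal distribution function, and $F_j$ is a
distribution function on the non-negative integers with pmf $K_j$. The
parameter $\theta=(\xi_1,\ldots,\xi_d,\mu,\Sigma^*)$ ranges over the full
product space $\Theta$. We require only that each $F_j$ be measurable and
non-increasing in $H$.

\citet{Pap} uses the following families, with $\xi_j=a$ or $\xi_j=(a,b)$.

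\emph{Counts.} The Poisson family has mean $Ha$, and we write $\Poi(y;t)$ for
the Poisson pmf with mean $t$. The negative binomial is Poisson with mean
$H\Gamma$, where $\Gamma$ is gamma with shape $a$ and rate $b$. The generalised
Poisson pmf is proportional to
\begin{align}
\frac{Ha}{Ha+(b-1)y}\,\Poi\Big(y;\frac{Ha+(b-1)y}{b}\Big)
\quad\text{on }\{y:Ha+(b-1)y>0\},\label{gp}
\end{align}
and equals (\ref{gp}) when $b\ge1$.

\emph{Binomial and binary data.} The families are the binomial and the
beta-binomial with $H$ trials. A binary variable has $F_j(0)=\Phi(-a)$ and
$F_j(1)=1$.

All of these are non-increasing in $H$. Only (\ref{gp}) needs comment. It is a
point mass at zero if $Ha+b\le1$. Otherwise it has a monotone likelihood ratio
in $H$, because $(y-1)/\{Ha+(b-1)y\}$ increases with $y$.

\subsection{Prior specification}

The prior $\Pi$ on $P$, and on $f=f_P$, is a DP with fixed concentration
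$\alpha>0$ and base measure $G$. Thus $P=\sum_h\pi_h\delta_{\theta_h}$ with
$\pi_h=\beta_h\prod_{i<h}(1-\beta_i)$, where the $\beta_h\sim
\mathrm{Beta}(1,\alpha)$ and the $\theta_h\sim G$ are independent \citep{Set}.
Throughout we assume:
\begin{enumerate}
\item[(S1)] $G\{\theta':\|k_{\theta'}-k_\theta\|_1<\delta\}>0$ for all
$\theta\in\Theta$ and $\delta>0$;
\item[(S2)] $f_G(Z)>0$ with $\PP$-probability one.
\end{enumerate}
For a general kernel, (S1) can always be arranged by deleting a $G$-null set
from $\Theta$, since $L^1$ is separable. For the cut-point kernel it holds on
all of $\Theta$ if $G$ has full support and the $F_j$ are continuous in
$\xi_j$. Continuity from below, as in (\ref{gp}), is enough. If (S2) fails,
Bayes' formula eventually has a zero denominator.

By the \emph{original base measure} we mean that of \citet{Pap}, with its
hyperparameters held fixed. Its components are independent. The mean $\mu$ and
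the parameters of binary variables are normal. The matrix $\Sigma^*$ is a
Wishart matrix whose first $d$ coordinates are rescaled to unit variance. A
binomial probability is uniform, the parameter $b$ in (\ref{gp}) is normal
truncated to $b>0.05$, and all other parameters $a,b$ are exponential. This
measure satisfies (S1).

\section{Posterior convergence}\label{conv}

Let $\M$ be the set of all mixtures $f_P$, and $\Mbar$ its closure in
$L^1(\lambda)$. We first define the limit. The following result is not new. It
is a version of the reverse information projection of \citet{Li}, as extended
by \citet{LGH} and \citet{LRR}, and of the num\'eraire of \citet{Kar}.
Appendix~I includes a short proof.

\begin{proposition}\label{proj}
There is a function $f^*$, positive and finite on $\{f_0>0\}$ and unique up to
$\PP$-null sets, such that
\begin{enumerate}
\item[(i)] $\EE(f/f^*)\le1$ for all $f\in\M$;
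\item[(ii)] some sequence in $\M$ converges to $f^*$ in $\PP$-probability.
\end{enumerate}
Moreover, $f^*=f_0$ if and only if $f_0\in\Mbar$.
\end{proposition}

By Jensen's inequality $\EE\log(f/f^*)\le0$, so no mixture fits better than
$f^*$. Put $r=f_0/f^*$ on $\{f_0>0\}$, and $r=f^*=0$ elsewhere. Then (i) says
that $\int rf\le1$, and Fatou's lemma gives $\int f^*\le1$. As in \citet{KV}
and \citet{RSM}, we compare densities with weight $r$, and we write
\begin{align*}
D(f)=\int|f-f^*|\,r=\EE|f/f^*-1|.
\end{align*}
We call a set $\mathcal N$ \emph{negligible} if there is $c>0$ such that,
almost surely, $\Pi(\mathcal N|Z_1,\ldots,Z_n)\le e^{-cn}$ for all large $n$.

\begin{theorem}\label{weak}
Let $k_\theta$ be any jointly measurable family of probability densities with
respect to a $\sigma$-finite measure $\lambda$ on a Polish space. Let $f_0$ be
any density, and assume (S1) and (S2). Then, for every bounded measurable
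$\psi$ and every $\eta>0$, the set
\begin{align*}
\Big\{f:\Big|\int\psi\,(f-f^*)\,r\Big|>\eta\Big\}
\end{align*}
is negligible.
\end{theorem}

For strong convergence with several continuous covariates we use a tail
condition. It does not refer to $f^*$, and it does not ask the model to be
close to $f_0$.
\begin{enumerate}
\item[(L)] There are a function $w\ge0$ and sets $E_n$ such that
$\EE\log^+(f_0/w)<\infty$, $\PP(E_n^c)=o(1/\log n)$ and
$\Pi(f\ge w\ \ \PP\text{-a.e.\ on }E_n)\ge e^{-o(n)}$.
\end{enumerate}

\begin{theorem}\label{strong}
Let $k_\theta$ be the cut-point kernel, and assume (S1) and (S2). If $p=1$, or
if $p\ge2$ and (L) holds, then $\{f:D(f)>\eta\}$ is negligible for every
$\eta>0$.
\end{theorem}

If $\int f^*=1$, Scheff\'e's lemma allows $D(f)$ to be replaced by
$\|f-f^*\|_1$. The next result shows how little (L) asks.

\begin{proposition}\label{logmom}
Let the response follow one of the families of Section~\ref{model}, and let the
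discrete covariates be binary. Let $G$ be the original base measure, and let
$H$ be bounded away from zero and infinity. Then (L) holds whenever
\begin{align*}
\EE\{\log^+f_0(Z)+\log(1+Y_1+|X|)\}<\infty .
\end{align*}
\end{proposition}

We now return to consistency. The posterior is weakly consistent at $f_0$ if
the mass of $\{f:|\int\psi(f-f_0)|>\eta\}$ tends to zero almost surely, for all
bounded continuous $\psi$ and all $\eta>0$. When $d=1$ and there is no offset,
let $\mathcal K$ be the closed convex hull in $\ell^1$ of the pmfs
$K_1(\cdot\,;\xi)$, and consider the condition
\begin{enumerate}
\item[(C)] $f_0(\cdot|X)\in\mathcal K$ with $\PP$-probability one.
\end{enumerate}
For the Poisson and negative binomial families, $\mathcal K$ is the set of
mixed Poisson pmfs.

\begin{corollary}\label{iff}
Let $k_\theta$ be the cut-point kernel.
\begin{enumerate}
\item[(a)] The posterior is weakly consistent at $f_0$ if and only if
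$f_0\in\Mbar$. In that case it is also consistent in $L^1$, provided that $p=1$
or (L) holds.
\item[(b)] Let $d=1$, with no offset. Then (C) implies $f_0\in\Mbar$. If $X$ is
bounded, the converse holds as well.
\end{enumerate}
\end{corollary}

The mixture representation in condition $C_1$ of \citet{Pap} implies (C). So
compact support and all of $C_2$--$C_5$ can be dropped from his consistency
result. The converse in (b) can fail for unbounded $X$. A single Poisson kernel
with latent correlation near one has $f(1|x)>1/e$ on an interval of $x$, and no
mixed Poisson pmf gives that much mass to the value $1$.

The last result concerns the regression itself. Write $y$ for the response and
$V=(H,Y_2,\ldots,Y_d,X)$ for the other variables. Put
$f(y|v)=f(y,v)/\sum_{y'}f(y',v)$, taking any fixed pmf if the sum is zero.

\begin{corollary}\label{cond}
Let the assumptions of Theorem~\ref{strong} hold, together with one of the
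following:
\begin{enumerate}
\item[(a)] $f_0\in\Mbar$;
\item[(b)] $F_1$ is binomial or beta-binomial, and almost surely $f_0(y|V)>0$
for all $y\le H$;
\item[(c)] $F_1$ is Poisson or negative binomial, and almost surely
$f_0(y|V)>0$ for all $y$.
\end{enumerate}
Then $\{f:\EE\sum_y|f(y|V)-f^*(y|V)|>\eta\}$ is negligible for every $\eta>0$.
\end{corollary}

\section{Illustrations}\label{illus}

Take $d=p=1$, no offset, and the Poisson or negative binomial family. Let
$q(y)=e^{1/2}2^{-y-1}(1+2y)$. Then $q(y)\Poi(y;1)$ is the pmf of the sum of
independent Bernoulli$(1/2)$ and Poisson$(1/2)$ variables, which has mean $1$
and variance $3/4$. For every $t\ge0$,
\begin{align}
\sum_yq(y)\Poi(y;t)=\frac{1+t}{2}\,e^{(1-t)/2}\le1,\label{ex}
\end{align}
with equality at $t=1$. Every $f\in\M$ has a mixed Poisson margin, so
$\int qf\le1$.

\emph{A distorted regression.} Let $k_{\theta_0}$ be the kernel with a
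Poisson$(1)$ response, a standard normal covariate and latent correlation
$\rho\in(-1,1)$. It belongs to $\Mbar$ for both families. Let
$f_0(y,x)=q(y)k_{\theta_0}(y,x)$. By (\ref{ex}) and Proposition~\ref{proj},
$f^*=k_{\theta_0}$. Hence the posterior converges to $k_{\theta_0}$ in $L^1$,
and Corollary~\ref{cond} applies. Since $q(0)/q(1)=2/3$,
\begin{align*}
\frac{f^*(1|x)}{f^*(0|x)}=\frac23\,\frac{f_0(1|x)}{f_0(0|x)}
\quad\text{for every }x.
\end{align*}
The extra parameter of the negative binomial family does not reduce this error.

\emph{Infinite divergence.} Let $f_0(y,x)=q(y)\Poi(y;1)g(x)$, where $g$ is the
Cauchy density. By (\ref{ex}) and Corollary~\ref{iff}(b),
$f^*=\Poi(y;1)g(x)$, and the posterior converges to it in $L^1$. Under the
original base measure, $|X|$ has a finite exponential moment under $f_G$, and
hence under $\Pi$-almost every $f$. As $\EE|X|=\infty$, the entropy inequality
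gives $\EE\log(f_0/f)=\infty$ for all such $f$. Also
$\EE\log(f_0/f^*)<\infty$. So the set in (\ref{klmass}) has prior probability
zero for every $\epsilon<\infty$, and results that rest on (\ref{klmass}) do not
apply.

\section{Discussion}

We have shown that the posterior of a DP mixture has a weighted weak limit for
every data density under which it is defined, and that this limit depends on
the prior only through its support. For the cut-point model, this reduces
consistency to a question of $L^1$ approximation and describes what is
estimated when the approximation is impossible.

Some limitations remain. We do not know whether (L) can be removed when
$p\ge2$. The limit is identified only where $f_0>0$, and we give no contraction
rate. The offsets are treated as independent draws, and $\alpha$ and $G$ are
fixed. The computations of \citet{Pap} use a gamma prior on $\alpha$ and
hyperparameters chosen from the data, and these are not covered.

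\section*{Appendix I}

We prove Proposition~\ref{proj} and Theorem~\ref{weak}. We often use the fact
that convergence in $L^1(\lambda)$ implies convergence in $\PP$-probability.

\begin{proof}[Proof of Proposition~\ref{proj}]
The argument parallels that of \citet[Lemma 2.10]{LRR}. It uses the theorem of
\citet{Kom}: a sequence bounded in $L^1(\PP)$ has a subsequence whose Ces\`aro
means converge almost surely.

Let $\mathcal C$ be the closure in $\PP$-probability of $\{f/f_0:f\in\M\}$. It
is convex, and $\EE u\le1$ for $u\in\mathcal C$. Fix $t>0$. The variables
$\log(t+u)$, $u\in\mathcal C$, are uniformly integrable. Koml\'os's theorem,
applied to a maximising sequence, and concavity give a maximiser
$u_t\in\mathcal C$ of $\EE\log(t+u)$. For $u\in\mathcal C$ put
$Q=(t+u)/(t+u_t)$. Then $\EE\{s^{-1}\log(1-s+sQ)\}\le0$ for $0<s\le1/2$. The
integrand is at least $-2\log2$ and tends to $Q-1$ as $s\to0$. So $\EE Q\le1$
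by Fatou's lemma.

Now apply Koml\'os's theorem to $t+u_t$, $t=1,1/2,1/3,\ldots$, and call the
limit $u^*\in\mathcal C$. Convexity of $x\mapsto1/x$ and Fatou's lemma give
$\EE(u/u^*)\le1$. We use this first for $u=f_G/f_0$, which shows by (S2) that
$u^*>0$ almost surely, and then for all $u\in\mathcal C$. Thus $f^*=u^*f_0$
satisfies (i) and (ii).

If $f_1^*$ and $f_2^*$ both satisfy (i) and (ii), Fatou's lemma gives
$\EE(f_1^*/f_2^*+f_2^*/f_1^*)\le2$, so they agree almost surely. Finally, $f_0$
always satisfies (i). It satisfies (ii) exactly when $f_0\in\Mbar$, because
$\|f-f_0\|_1=2\EE(1-f/f_0)_+$.
\end{proof}

Let $[n]=\{1,\ldots,n\}$. For $B\subset[n]$ put $\bar B=[n]\setminus B$ and
\begin{align*}
m_B=\int\prod_{i\in B}f(Z_i)\,d\Pi(f),\qquad m_B^*=\prod_{i\in B}f^*(Z_i).
\end{align*}
Let $\Pi_B$ be the posterior given $(Z_i)_{i\in B}$. With
$\alpha^{(j)}=\alpha(\alpha+1)\cdots(\alpha+j-1)$, the partition formula of
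\citet{Lo} reads
\begin{align}
\alpha^{(|B|)}m_B=\sum_{\mathcal P}\prod_{S\in\mathcal P}
\alpha\,(|S|-1)!\int\prod_{i\in S}k_\theta(Z_i)\,dG(\theta),\label{lo}
\end{align}
where the sum is over the partitions $\mathcal P$ of $B$. Almost surely
$0<m_B<\infty$. Positivity follows from (S2) and the partition into singletons,
and finiteness holds because $m_B$ is a probability density evaluated at the
data.

Apply (\ref{lo}) to $[n]$, and keep only the partitions whose blocks lie in $B$
or in $\bar B$. The ratios $\alpha^{(j)}/j!$, $j\le n$, lie between two fixed
powers of $n$. Hence, for a constant $C_\alpha$ and all $n\ge2$,
\begin{align}
m_{[n]}\ge\frac{\alpha^{(|B|)}\alpha^{(|\bar B|)}}{\alpha^{(n)}}\,m_Bm_{\bar B}
\ge n^{-C_\alpha}\binom{n}{|B|}^{-1}m_Bm_{\bar B}.\label{split}
\end{align}
Let $\ent(\epsilon)=-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon)$. For
$\epsilon\le1/2$, at most $e^{n\,\ent(\epsilon)}$ subsets of $[n]$ have size at
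most $\epsilon n$.

The next lemma modifies the testing argument of \citet{Sch}. Testing $f_0$
against the functions $rf$ is a device of \citet{KV}.

\begin{lemma}\label{master}
Let $\mathcal N$ be a measurable set of mixing distributions. Let $c>0$ and
$0<\epsilon\le1/2$ satisfy $\ent(\epsilon)\le c/2$, and let
$b_n\le\epsilon n$. Suppose that the following hold.
\begin{enumerate}
\item[(a)] For all large $n$ and each fixed $B\subset[n]$ with $|B|\le b_n$,
there are a set $\mathcal S$ of mixing distributions and a $\{0,1\}$-valued
test $\varphi$ based on $(Z_i)_{i\in\bar B}$ such that each of
\begin{align*}
\Pi_B(\mathcal S^c),\qquad\EE\varphi,\qquad
\sup_{P\in\mathcal N\cap\mathcal S}\int(1-\varphi)
\prod_{i\in\bar B}(rf_P)(z_i)\,d\lambda(z_i)
\end{align*}
is at most $e^{-6cn}$, the first almost surely.
\item[(b)] Almost surely, for all large $n$, some $B\subset[n]$ with
$|B|\le b_n$ satisfies $m_{\bar B}\ge e^{-cn}m_{\bar B}^*$. This set may depend
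on the data.
\end{enumerate}
Then $\mathcal N$ is negligible.
\end{lemma}

\begin{proof}
Put $I_B=\int_{\mathcal N}\prod_{i\in\bar B}(f/f^*)(Z_i)\,d\Pi_B(f)$. For fixed
$B$, the observations in $\bar B$ are independent of $\Pi_B$. Since
$\int rf\le1$, Fubini's theorem and (a) give
$\EE\{(1-\varphi)I_B\}\le2e^{-6cn}$. Therefore
$\PP(I_B>e^{-4cn})\le3e^{-2cn}$. There are at most $e^{cn}$ sets $B$ with
$|B|\le b_n$. By the Borel--Cantelli lemma, almost surely for all large $n$, the
bound $I_B\le e^{-4cn}$ holds for all of them at once. For the set $B$ in (b),
inequality (\ref{split}) now gives
\begin{align*}
\Pi(\mathcal N|Z_1,\ldots,Z_n)=\frac{m_B\,m_{\bar B}^*\,I_B}{m_{[n]}}
\le n^{C_\alpha}e^{cn}\,\frac{m_{\bar B}^*}{m_{\bar B}}\,I_B
\le n^{C_\alpha}e^{-2cn}.
\end{align*}
This is at most $e^{-cn}$ for large $n$.
\end{proof}

\begin{lemma}\label{denom}
For any $c$ and $\epsilon$ as in Lemma~\ref{master}, condition (b) holds with
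$b_n=\epsilon n$.
\end{lemma}

\begin{proof}
Each $f_P$ is a Bochner integral of kernels, so finite mixtures are dense in
$\M$. By (S1), the first weights and kernels in the stick-breaking
representation are close to those of a given finite mixture with positive
probability. So $\Pi$ charges every $L^1$ ball centred in $\M$.

By (ii), some $g\in\M$ has $\PP(g<e^{-c/8}f^*)<\epsilon/2$. The set
\begin{align*}
\mathcal W=\{f:\PP(f<e^{-c/4}f^*)<\epsilon\}
\end{align*}
contains an $L^1$ ball around $g$, so $\Pi(\mathcal W)>0$.

Let $B_n(f)=\{i\le n:f(Z_i)<e^{-c/4}f^*(Z_i)\}$. For each $f\in\mathcal W$, the
strong law gives $|B_n(f)|\le\epsilon n$ eventually. By Fubini's theorem and
Fatou's lemma, almost surely
$\Pi\{f:|B_n(f)|\le\epsilon n\}\ge\Pi(\mathcal W)/2$ for all large $n$. By the
pigeonhole principle, some $B$ with $|B|\le\epsilon n$ then has
$\Pi\{f:B_n(f)=B\}\ge e^{-cn/2}\Pi(\mathcal W)/2$. Integrating over these $f$
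gives $m_{\bar B}\ge e^{-3cn/4}m_{\bar B}^*\,\Pi(\mathcal W)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{weak}]
By linearity we may assume that $0\le\psi\le1$. Let $N=|\bar B|\ge n/2$. Let
$\varphi=1$ when the average of $\psi(Z_i)$ over $\bar B$ differs from
$\EE\psi=\int\psi f^*r$ by more than $\eta/2$. Hoeffding's inequality gives
$\EE\varphi\le2e^{-N\eta^2/2}$.

Now let $|\int\psi rf-\EE\psi|>\eta$. Extend $rf$ to a probability distribution
by placing its missing mass at an extra point, where $\psi=0$. Hoeffding's
inequality for this distribution bounds the integral in
Lemma~\ref{master}(a) by $e^{-N\eta^2/2}$. So (a) holds with $c=\eta^2/25$ and
$\mathcal S^c=\emptyset$. Choose $\epsilon$ with $\ent(\epsilon)\le c/2$, and
apply Lemmas~\ref{master} and~\ref{denom}.
\end{proof}

\section*{Appendix II}

We prove Theorem~\ref{strong} and Proposition~\ref{logmom}. Under (L), fewer
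observations need to be set aside.

\begin{lemma}\label{denom2}
Under (L), condition (b) of Lemma~\ref{master} holds with
$b_n=\epsilon n/\log n$, for all $c,\epsilon>0$.
\end{lemma}

\begin{proof}
We have $\EE\log^+(f^*/w)\le\EE\log^+(f_0/w)+\EE(f^*/f_0)<\infty$. Choose
$0<\gamma<1/2$ with $-\log(1-2\gamma)<c/2$. For $g\ge0$ put
\begin{align*}
\ell(g)=\EE\log^+\{f^*/(g+\gamma w)\}.
\end{align*}
By dominated convergence, $\ell$ is continuous under convergence in
$\PP$-probability. Also $\ell\{(1-2\gamma)f^*\}<c/2$. By (ii), some finite
mixture $g$, with $J$ components say, has $\ell\{(1-2\gamma)g\}<c/2$.

Write $f=g'+\gamma'f'$, where $g'=\sum_{h\le J}\pi_hk_{\theta_h}$ and
$\gamma'=\sum_{h>J}\pi_h$. Then $f'$ has law $\Pi$ and is independent of
$(g',\gamma')$. By (S1), the event
$\mathcal V=\{\ell(g')<c/2,\ \gamma'>\gamma\}$ has positive probability.

Take $B=\{i\le n:Z_i\notin E_n\}$. For large $n$,
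\begin{align*}
\PP(|B|>b_n)\le\{en\PP(E_n^c)/b_n\}^{b_n}\le e^{-b_n},
\end{align*}
which is summable. So $|B|\le b_n$ eventually. Almost surely,
\begin{align*}
\frac{m_{\bar B}}{m_{\bar B}^*}\ge\Pi(f'\ge w\text{ a.e.\ on }E_n)
\int_{\mathcal V}\exp\Big\{-\sum_{i=1}^n
\log^+\frac{f^*}{g'+\gamma w}(Z_i)\Big\}\,d\Pi .
\end{align*}
The first factor is at least $e^{-o(n)}$. By the strong law, Fubini's theorem
and Fatou's lemma, the second eventually exceeds $e^{-cn/2}$.
\end{proof}

The kernels do not form a totally bounded family, but they do once $x$ is
standardised.

\begin{lemma}\label{step}
Let $R,\delta>0$. There are a finite partition $\mathcal Q$ of
$\{(H,y):\max_jy_j\le R\}$ and a finite family $\mathcal U$ of cubes in $\R^p$
with the following property. On $\{\max_jy_j\le R\}$, every cut-point kernel is
within $L^1$ distance $\delta$ of a function
\begin{align}
\sum_{Q\in\mathcal Q}\sum_{U\in\mathcal U}
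a_{QU}\,\one_Q(H,y)\,\one_U\{M(x-\mu)\},\label{stepf}
\end{align}
with real coefficients $a_{QU}$ and an invertible matrix $M$.
\end{lemma}

\begin{proof}
Take $M=\Sigma^{-1/2}$ and $u=M(X-\mu)$. We can write $W_j=e_j^\top\omega$,
where the $e_j$ are unit vectors and $\omega=(u,u')$ has the standard normal
density $\phi$ on $\R^{p+d}$. The density of $(H,Y,u)$ is
\begin{align*}
\int\phi(\omega)\prod_{j=1}^d
\one\{F_j(y_j-1;H,\xi_j)<\Phi(e_j^\top\omega)\le F_j(y_j;H,\xi_j)\}\,du'.
\end{align*}
Consider any sequence of parameters. Along a subsequence the $e_j$ converge. By
Helly's selection theorem, we may also assume that the finitely many monotone
functions $H\mapsto F_j(y;H,\xi_j)$, $y\le R$, converge pointwise. For a unit
vector $e$ the variable $\Phi(e^\top\omega)$ has no atoms, so the integrands
converge almost everywhere. They are dominated by $\phi$.

Thus the standardised kernels are relatively compact in $L^1$ on
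$\{\max_jy_j\le R\}$. Take a finite $\delta/2$-net. Approximate its members
within $\delta/2$ by step functions on a common partition $\mathcal Q$ and a
common finite grid $\mathcal U$. Changing variables back to $x$ preserves $L^1$
distances.
\end{proof}

Let $\mathcal G_T$ be the countable class of sums of $T$ functions of the form
(\ref{stepf}) with rational parameters. For a fixed set $\Omega$, put
\begin{align*}
\mathcal A_T=\{\Omega\cap\{g<f^*\}:g\in\mathcal G_T\}.
\end{align*}
Let $s_T(N)$ be the largest number of subsets that $\mathcal A_T$ cuts out of
$N$ points. The use of such sets goes back to \citet{Yat}. The first count
below follows \citet{BH}, and the second is in the spirit of \citet{CDSS}.

\begin{lemma}\label{count}
There is a constant $C$, depending only on $p$, $|\mathcal Q|$ and
$|\mathcal U|$, such that $\log s_T(N)\le CT\log(N+1)$. If $p=1$, then also
\begin{align*}
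\log s_T(N)\le2J\log\{e(1+N/J)\},\qquad J=|\mathcal Q|(2T|\mathcal U|+1).
\end{align*}
\end{lemma}

\begin{proof}
The sets $\{g<0\}$, for $g$ in a vector space of dimension $l$, cut out at most
$(N+1)^l$ subsets of $N$ points \citep[Chapter 13]{DGL}. Each of the
$T|\mathcal U|$ sets $\{x:M(x-\mu)\in U\}$ is an intersection of $2p$
half-spaces. Jointly they therefore have at most
$(N+1)^{2p(p+1)T|\mathcal U|}$ patterns on the points. Given the pattern, the
values of $g-f^*$ at the points lie in a space of dimension at most
$T|\mathcal Q||\mathcal U|+1$. This proves the first bound.

If $p=1$, list the points by their cell $Q$, and within each cell by $x$. The
sets $\{x:M(x-\mu)\in U\}$ are intervals. So the list splits into $J$
consecutive blocks, possibly empty, on each of which $g$ is constant. The
blocks can be chosen in at most $\binom{N+J}{J}\le\{e(1+N/J)\}^J$ ways. In a
block of $N_j$ points, thresholding $f^*$ gives at most $N_j+1$ subsets.
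Finally, $\prod_j(N_j+1)\le(1+N/J)^J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{strong}]
Let $0<\eta<1$ and $\mathcal N=\{P:D(f_P)>6\eta\}$. Choose $R\ge1$ so that
\begin{align}
\Omega=\{f_0>0,\ r\le R,\ \max_jy_j\le R\}
\quad\text{satisfies}\quad\PP(\Omega^c)<\eta.\label{omega}
\end{align}
Put $\delta=\eta/(6R)$, and take $\mathcal Q$ and $\mathcal U$ from
Lemma~\ref{step}. For $\kappa>0$ let $\Lambda=\lceil\kappa n/\log n\rceil$. Set
$T=\lfloor\kappa n\rfloor+\Lambda$ if $p=1$, and $T=2\Lambda$ if $p\ge2$. By
Lemma~\ref{count} we can fix $\kappa$ so small that, for large $n$,
\begin{align}
\log s_T(n)\le n\eta^2/512.\label{growth}
\end{align}
Next choose $c>0$ with $6c<\min(\eta^2/512,\kappa/2)$. Then choose
$0<\epsilon\le\min(\kappa,1/2)$ with $\ent(\epsilon)\le c/2$. Let
$b_n=\epsilon n$ if $p=1$, and $b_n=\epsilon n/\log n$ if $p\ge2$. Condition
(b) of Lemma~\ref{master} holds by Lemma~\ref{denom} or Lemma~\ref{denom2}. It
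remains to check (a) for a set $B$ with $|B|\le b_n$. Note that
$|B|+\Lambda\le T$ and $N=|\bar B|\ge n/2$.

\emph{The sieve.} Let $\mathcal S$ consist of the $P$ whose $T$ largest atoms
carry mass at least $1-\delta$. The posterior $\Pi_B$ is a mixture of DPs with
parameters $\alpha G+\sum_{i\in B}\delta_{\theta_i}$ \citep{Ant}. A draw from
such a DP is a convex combination of a measure with at most $|B|$ atoms and a
draw from $\Pi$. We truncate the latter after $\Lambda$ terms, as in
\citet{STG}. The remaining mass is $\prod_{h\le\Lambda}(1-\beta_h)$, and minus
its logarithm is gamma with shape $\Lambda$ and rate $\alpha$. Hence, for large
$n$,
\begin{align*}
\Pi_B(\mathcal S^c)\le\{\alpha\log(1/\delta)\}^\Lambda/\Lambda!
\le e^{-\kappa n/2}.
\end{align*}

\emph{The test.} Let $\varphi=1$ if, for some $A\in\mathcal A_T$, the
proportion of the observations in $\bar B$ that fall in $A$ differs from
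$\PP(A)$ by more than $\eta/2$. The Vapnik--Chervonenkis inequality
\citep[Theorem 12.5]{DGL} and (\ref{growth}) give
\begin{align*}
\EE\varphi\le8s_T(N)e^{-N\eta^2/128}\le8e^{-n\eta^2/512}.
\end{align*}

Let $P\in\mathcal N\cap\mathcal S$ and $f=f_P$. Since $\int(f-f^*)r\le0$, we
have $D(f)\le2\int(f^*-f)_+r$. Since also $(f^*-f)_+r\le f_0$, it follows that
$\int_\Omega(f^*-f)_+r>2\eta$. Keep the $T$ largest atoms of $P$, apply
Lemma~\ref{step} to each, and round the parameters to nearby rationals. This
gives $g\in\mathcal G_T$ with $\int_\Omega|f-g|\le3\delta$. For
$A=\Omega\cap\{g<f^*\}$,
\begin{align*}
\PP(A)-\int_Arf\ \ge\ \int_\Omega(f^*-g)_+r-3R\delta
\ \ge\ \int_\Omega(f^*-f)_+r-6R\delta\ >\ \eta .
\end{align*}
Apply Hoeffding's inequality to $\one_A$, as in the proof of
Theorem~\ref{weak}. It bounds the integral in Lemma~\ref{master}(a) by
$e^{-n\eta^2/4}$. Thus (a) holds, and $\mathcal N$ is negligible.
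\end{proof}

\begin{proof}[Proof of Proposition~\ref{logmom}]
In this proof $c$ and $C$ are positive constants that may change from line to
line. For an integer $l\ge1$, define a set $\Xi_l$ of response parameters by
\begin{center}
\begin{tabular}{ll}
Poisson: & $a\in[l,l+1]$;\\
generalised Poisson: & $a\in[l,l+1]$, $b\in[1,2]$;\\
negative binomial: & $a\in[1,2]$, $b\in[1/(2l),1/l]$.
\end{tabular}
\end{center}
For the binomial and beta-binomial families, let $\Xi_l$ be a fixed compact box
of positive volume in the interior of the parameter space. In all cases $\Xi_l$
has prior mass at least $e^{-Cl}$. We claim that, for each possible response
$y$,
\begin{align}
K_1(y;H,\xi)\ge c(1+y)^{-2}\quad\text{if }\xi\in\Xi_l
\text{ and }l=\lfloor y/H\rfloor+1.\label{Klow}
\end{align}
For the first two families, $Ha$ and $\{Ha+(b-1)y\}/b$ lie in $[y,y+2H]$. For
$t$ in this interval, $\Poi(y;t)\ge e^{-2H}\Poi(y;y)\ge c(1+y)^{-1/2}$. The
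first factor in (\ref{gp}) is at least $1/2$. The negative binomial pmf is at
least $\{b/(H+b)\}^2e^{-by/H}\ge e^{-1}(1+2Hl)^{-2}$. For the other two
families $(y,H)$ takes finitely many values. This proves (\ref{Klow}).

For integers $j,l\ge1$, let $\Theta_{jl}$ be the set of $\theta$ for which
$\xi_1\in\Xi_l$, $|\mu|\le1$, the binary probabilities lie in $[1/4,3/4]$, and
the covariance of $(W,X/j)$ has its eigenvalues in $[3/4,5/4]$. After division
of its last $p$ rows and columns by $j$, the Wishart matrix has density at least
$e^{-Cj^2}$ near the identity. So $G(\Theta_{jl})\ge e^{-C(j^2+l)}$.

If $\theta\in\Theta_{jl}$ and $|x|\le j$, the density of $(W,X)$ at $(s,x)$ is
at least $cj^{-p}e^{-2|s|^2/3}$. For any interval $I$, the Cauchy--Schwarz
inequality gives $\int_Ie^{-2s^2/3}ds\ge c(\int_Ie^{-s^2/2}ds)^2$. By
(\ref{cut}) and (\ref{Klow}), for $\PP$-almost every $z$,
\begin{align*}
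k_\theta(z)\ge cj^{-p}(1+y_1)^{-4}\quad\text{if }\theta\in\Theta_{jl},\quad
j=\lfloor|x|\rfloor+1,\quad l=\lfloor y_1/H\rfloor+1.
\end{align*}

Let $t_n=\lceil n^{1/5}\rceil$, and let $E_n$ be the set of $z$ for which these
$j$ and $l$ are at most $t_n$. The logarithmic moment gives
$\PP(E_n^c)=o(1/\log n)$. Number all pairs $(j,l)$ so that the index $h(j,l)$
is at most $\max(j,l)^2$. Consider the event that
$\theta_{h(j,l)}\in\Theta_{jl}$ for all $j,l\le t_n$, and that
$1/(2h+2)\le\beta_h\le1/(h+1)$ for all $h\le t_n^2$. Its probability is at
least $e^{-Ct_n^4}=e^{-o(n)}$. On this event $\pi_h\ge1/(4h^2)$ for
$h\le t_n^2$, and so
\begin{align*}
f(z)\ge w(z):=c(1+y_1+|x|)^{-p-8}\quad\PP\text{-a.e.\ on }E_n.
\end{align*}
By assumption $\EE\log^+(f_0/w)<\infty$.
\end{proof}

\section*{Appendix III}

\begin{proof}[Proof of Corollary~\ref{iff}]
(a) If $f_0\in\Mbar$, then $f^*=f_0$ and $r=\one\{f_0>0\}$. The mass of $f$ on
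$\{f_0=0\}$ is then $|\int(f-f^*)r|$. Weak consistency follows from
Theorem~\ref{weak}, applied to $\psi$ and to the constant $1$. Consistency in
$L^1$ follows from Theorem~\ref{strong}, since $\|f-f_0\|_1\le2D(f)$.

If $f_0\notin\Mbar$, the Hahn--Banach theorem gives a bounded measurable $\psi$
with
\begin{align}
\int\psi f_0>\sup_\theta\int\psi k_\theta.\label{sep}
\end{align}
Convolve $\psi$ in $x$ with $\mathrm N(0,\sigma^2I)$. The right side does not
increase, because the same convolution turns $k_\theta$ into the kernel with
$\Sigma+\sigma^2I$ in place of $\Sigma$. The left side changes little if
$\sigma$ is small. So we may assume that $\psi$ is Lipschitz in $x$, uniformly
in $(H,y)$.

Apply Lusin's theorem to the countably many functions $H\mapsto\psi(H,y,x)$
with $x$ rational. It gives a closed set of offsets, of $\nu$-measure as close
to one as we wish, over which $\psi$ is jointly continuous. Extend this
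restriction continuously, with the same bound. All the densities in (\ref{sep})
give $H$ the law $\nu$, so (\ref{sep}) persists. Hence some weak neighbourhood
of $f_0$ misses $\M$, and its posterior mass is always zero.

(b) Let $\mathcal K^+=\{tK:t\ge0,\ K\in\mathcal K\}$, a closed convex cone in
$\ell^1$. Condition (C) says that $f_0(\cdot,x)\in\mathcal K^+$ for almost
every $x$. Suppose that it holds. Averaging over the cubes $U$ of a fine grid
approximates $f_0$ in $L^1$ by a finite sum $\sum_UK_U(y)\one_U(x)$ with
$K_U\in\mathcal K^+$. Each $\one_U$ is an $L^1$ limit of positive combinations
of Gaussian densities. Each product $K_1(y;\xi)\mathrm N(x;\mu,\Sigma)$ is a
kernel, with zero latent correlation. After normalisation we find that
$f_0\in\Mbar$.

Conversely, let $|X|\le R$ almost surely and $f_{P_j}\to f_0$ in $L^1$. A kernel
with $\|\Sigma\|\ge s$ gives mass at least $2\Phi(-R/\sqrt s)$ to $\{|x|>R\}$.
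So $P_j(\|\Sigma\|\ge s)\to0$ for every $s>0$. For bounded Lipschitz $\psi\ge0$
it follows that
\begin{align*}
\Big\|\int\psi(x)f_{P_j}(\cdot,x)\,dx
-\int\psi(\mu)K_1(\cdot\,;\xi)\,dP_j(\theta)\Big\|_{\ell^1}\to0 .
\end{align*}
The second integral lies in $\mathcal K^+$, and therefore so does
$\int\psi(x)f_0(\cdot,x)\,dx$. In particular, every Gaussian smoothing of $f_0$
in $x$ takes its values in $\mathcal K^+$. As the bandwidth tends to zero, these
smoothings converge to $f_0$ in $L^1$. Along a subsequence they converge in
$\ell^1$ for almost every $x$, which proves (C).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cond}]
Almost surely $0<\sum_yf^*(y,V)<\infty$. By Theorem~\ref{strong}, it is enough
to show that any sequence $f_j=f_{P_j}$ with $D(f_j)\to0$ satisfies
\begin{align}
\sum_y|f_j(y,V)-f^*(y,V)|\to0\quad\text{in }\PP\text{-probability}.\label{goal}
\end{align}
In case (a) this follows from $\|f_j-f_0\|_1\le2D(f_j)$. In cases (b) and (c),
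$r(y,V)>0$ almost surely for each possible $y$, so each term of (\ref{goal})
tends to zero in probability. This settles (b), where only the terms with
$y\le H$ are non-zero. In case (c) we must also control the tail of the sum.

Fix $\eta>0$, and take $R$ and $\Omega$ as in (\ref{omega}). Let $\Theta_1$ be
the set of $\theta$ for which $k_\theta$ gives probability at least $\eta/R$ to
$\{1\le Y_1\le R\}$. Under any kernel, $Y_1$ is Poisson with mean $H\Gamma$,
where $\Gamma$ is constant or gamma and is independent of $H$. The probability
of $\{1\le Y_1\le R\}$ given $\Gamma$ tends to zero as $|\log\Gamma|\to\infty$.
So on $\Theta_1$ the law of $\log\Gamma$ gives mass at least $\eta/(2R)$ to a
fixed bounded interval. This law is degenerate or has a log-concave density,
and a log-concave density is bounded by the reciprocal of its standard
deviation. Hence the variances of these laws are bounded, and by Chebyshev's
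inequality so are their means. The laws of $Y_1$ over $\Theta_1$ are therefore
tight. Put $t_\theta(v)=\sum_{y>R'}k_\theta(y,v)$. For all large $R'\ge R$ we
have $\int t_\theta\le\eta$ on $\Theta_1$, the integral being over $v$.

For $\theta\notin\Theta_1$, consider
$k_\theta^0(y,v)=\one\{y=0\}\sum_{y'}k_\theta(y',v)$. This is the $L^1$ limit of
kernels as the response parameter $a$ tends to zero. So $\int rk_\theta^0\le1$
by Fatou's lemma. Also
$\int_\Omega rk_\theta\le\int_{\{y=0\}}rk_\theta+\eta$. Therefore
\begin{align*}
\int r(0,v)\,t_\theta(v)\le1-\int_\Omega rk_\theta+\eta .
\end{align*}
The right side is non-negative for every $\theta\in\Theta$, and its
$P_j$-integral is at most $2\eta+D(f_j)$. Combining the two parts of $\Theta$,
\begin{align*}
\int\min\{1,r(0,v)\}\sum_{y>R'}f_j(y,v)\le3\eta+D(f_j).
\end{align*}
Here $\eta$ is arbitrary and $r(0,V)>0$ almost surely. So
$\sum_{y>R'}f_j(y,V)$ tends to zero in probability as first $j$ and then $R'$
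tend to infinity. This proves (\ref{goal}).
\end{proof}

\end{document}
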